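# On Removing the Noise from the Persistence Weighted Kernel Vector of a Perturbed Point Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the points of a configuration are displaced independently, the expectation of its persistence weighted kernel vector differs from the vector of the original configuration. We ask whether this bias can be removed using a single perturbed sample. For $m$ separated points in $\mathbb R^d$ and Gaussian noise of any fixed variance, we show that it can, and we determine the minimax error per point up to constants. The error is of order $(\log m)^{-1/2}$ in homological degrees $0$ and $d-1$, whatever the dimension. In every intermediate degree it is of order $(\log m)^{-1/d}$, for coefficients of positive characteristic and a sufficiently long filtration. In $\mathbb R^3$, loops are therefore harder to recover than components or cavities. The lower bound in intermediate degrees holds for every noise with a density, including uniform noise of arbitrarily small width.

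## 1 Introduction

Persistent homology is widely used to describe atomic configurations. One grows a ball around each point of a set $X\subset\mathbb R^d$ and records the radii at which $q$-dimensional holes appear and disappear. The *persistence weighted kernel (PWK) vector* $V(X)$ [KFH18] turns the resulting diagram into an element of a Hilbert space, where it can be averaged. Kusano [Ku18] developed the theory of this average and applied it to perturbed lattices, whose sites are displaced independently by Gaussian or uniform noise. In those experiments the lattice is known and the law of the noise is tested.

In this paper, we exchange the two roles. The noise law is known, the configuration $X$ of $m$ points is unknown, and we observe one perturbed copy $Y$. The stability theorem [Ku18, Corollary 5.6], applied with Dirac measures, bounds the bias $\mathbb E[V(Y)]-V(X)$ in terms of the noise. This bias can be proportional to $m$. For example, if $q\ge1$ and $X$ consists of distant groups of $q+2$ collinear points, then $V(X)=0$, while each perturbed group creates a hole with positive probability. The points themselves cannot be recovered, since each is seen only once. *Can $V(X)$ nevertheless be recovered, and how accurately?*

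### Contributions

Let $R_m$ be the minimax error per point over configurations whose mutual distances are at least $1$. The filtration is stopped at a fixed radius $T$.

(1) For Gaussian noise of any fixed variance, $R_m\le C(\log m)^{-1/d}$ when $1\le q\le d-2$ (Theorem 4.1).

(2) For the same noise and $q\in\{0,d-1\}$, we have $R_m\asymp(\log m)^{-1/2}$ in every dimension (Theorems 4.5 and 5.2). This includes the planar diagrams used in [Ku18].

(3) Let $1\le q\le d-2$, let the coefficient field have positive characteristic, and let $T$ be large enough. Then $R_m\ge c(\log m)^{-1/d}$ for every noise with a density (Theorem 5.5). Hence (1) is sharp for the usual coefficients $\mathbb Z/2$.

The upper bounds are proved for persistent Betti functions, so they also apply to other smooth linear representations of a diagram.

### Related work

Homology and persistence have been estimated under additive noise in [BRSSW12, CGLM13]. There the target is a fixed support that is sampled more and more densely. Here the target grows with the sample, and no location is sampled twice. We know of no published consistent estimator for this problem.

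The closest statistical result is due to Cai and Low [CL11], following [LNS99]. They showed that $n^{-1}\sum|\theta_i|$ can be estimated from $\mathcal N(\theta,I_n)$ with optimal error $(\log n)^{-1/2}$. Sample splitting, unbiased estimation of a smoothed functional, and priors with matching moments come from that line of work. The new difficulty is that a persistence diagram is not a sum of terms involving boundedly many points. Contribution (3) shows that this changes the rate.

We also borrow several other ideas. Imaginary Gaussian noise is due to Stefanski [St89], and our smoothing kernel was suggested by the robust polynomials of [BNRW07]. Approximate additivity of persistent Betti numbers is used in [HST18], and components are counted through their reciprocal sizes in [CRT05]. Matrices are encoded in homology in [EP14], and by linking numbers in [CPS21]. Products of algebraic geometry codes are used for secret sharing in [CC06].

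### Organization

Section 2 fixes the model and reduces the problem to persistent Betti numbers. Section 3 prepares the deconvolution tools. Sections 4 and 5 prove the upper and lower bounds.

## 2 Preliminaries

We fix $d\ge2$, $0\le q\le d-1$, $T\ge1$, and a coefficient field $\mathbf k$. Positive constants $c,C$ may depend on these data, the kernel, the weight and the noise. They never depend on $X$ or on $m$, which is assumed large.

### 2.1 Persistence diagram

A *configuration* is a finite indexed family $Z=(z_i)$ in $\mathbb R^d$. It is *separated* if $|z_i-z_j|\ge1$ for $i\ne j$. We write $Z_S$ for a subfamily and put
$$f_Z(z)=\min_i|z-z_i|,\qquad B(Z;r)=\{f_Z\le r\},\qquad \|Z-Z'\|_\infty=\max_i|z_i-z_i'|.$$

Let $D(Z)$ be the $q$-th persistence diagram of $\{B(Z;r)\}_r$ stopped at $T$. That is, pairs born at or after $T$ are discarded, and later death times are replaced by $T$. For $0\le r\le u<T$, let $\beta(Z;r,u)$ be the rank of $H_q(B(Z;r))\to H_q(B(Z;u))$. It counts the pairs $(t_1,t_2)\in D(Z)$ with $t_1\le r$ and $t_2>u$.

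For a fixed $h\in[0,T)$, we write $\beta(Z)$ for the function $r\mapsto\beta(Z;r,r+h)$, and $\|\cdot\|_1$ for the norm of $L^1[0,T-h)$. All estimates are uniform in $h$.

**Proposition 2.1.** Let $\mathcal P$ be a partition of the index set, and put $\Delta(Z)=\beta(Z)-\sum_{S\in\mathcal P}\beta(Z_S)$. Let $n(Z)$ count the index sets $\sigma$ of size $q+1$ or $q+2$ that lie in no single part and for which $Z_\sigma$ fits in a ball of radius $T$. Then
$$|\Delta(Z)|\le Cn(Z),\qquad \|\Delta(Z)-\Delta(Z')\|_1\le C\big(n(Z)+n(Z')\big)\|Z-Z'\|_\infty .$$

*Proof.* The radius $\rho_\sigma$ of the smallest ball containing $Z_\sigma$ is $1$-Lipschitz in $Z$. By the nerve theorem we may use the Čech complexes $\{\sigma:\rho_\sigma\le r\}$, with chain spaces $C_q(r)$. Rank–nullity gives
$$\beta(Z;r,u)=\dim\big(C_q(r)+\partial C_{q+1}(u)\big)-\dim\partial C_{q+1}(u)-\dim\partial C_q(r).$$
For $u=r+h$, each term has the form $\dim\operatorname{span}\{v_e:\theta_e(Z)\le r\}$. Here $v_e$ is a simplex or its boundary, and $\theta_e$ is $\rho_\sigma$ or $\rho_\sigma-h$.

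Order the vectors so that those whose simplex lies in a single part come first. Their rank is the sum of the ranks over the parts. Each remaining vector adds $\mathbf 1\{\theta_e\le r<\tau_e\}$, where $\tau_e$ is the first time at which the earlier vectors present span $v_e$. The number $\tau_e$ is either identically infinite or a minimum of maxima of thresholds $\theta_{e'}$, and then it is $1$-Lipschitz. Each indicator therefore changes by at most $2\|Z-Z'\|_\infty$ in $L^1$. It vanishes on $[0,T-h)$ when $\rho_\sigma>T$. ∎

### 2.2 Persistence weighted kernel

Let $k$ be a Gaussian kernel on $\mathbb R^2$, with reproducing kernel Hilbert space $\mathcal H_k$. Let $w$ be a $C^2$ function on $\{0\le t_1\le t_2\le T\}$ that is zero on the diagonal and positive elsewhere. The linear and arctangent weights of [Ku18] are examples. The PWK vector is
$$V(Z)=\sum_{t\in D(Z)}\Phi(t),\qquad \Phi(t)=w(t)k(\cdot,t).$$

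Let $\mathcal X_m$ be the set of separated configurations of $m$ points. We observe $Y=(x_i+\xi_i)_{i\le m}$, where the $\xi_i$ are independent with a known law $\mu$. Put
$$R_m=\inf_{\widehat V}\ \sup_{X\in\mathcal X_m}\ \frac1m\,\mathbb E\big\|\widehat V(Y)-V(X)\big\|_{\mathcal H_k}.$$
Estimators may be randomized, since averaging over the randomization does not increase the risk. The upper bounds also hold when $Y$ is unlabelled, because one can label it at random.

**Proposition 2.2.** Suppose that estimators $\widehat\beta$, measurable in $(r,h)$, satisfy $\mathbb E\|\widehat\beta-\beta(X)\|_1\le\varepsilon m$ for all $h$ and all $X\in\mathcal X_m$. Then $R_m\le C\varepsilon$.

*Proof.* The map $\Phi$ is $C^2$ and vanishes on the diagonal, so
$$\Phi(t_1,t_2)=\int_{t_1}^{t_2}\Big(\partial_2\Phi(u,u)-\int_{t_1}^u\partial_1\partial_2\Phi(r,u)\,dr\Big)du .$$
Summing over the diagram gives
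$$V(X)=\int_0^T\partial_2\Phi(u,u)\,\beta(X;u,u)\,du-\iint_{0\le r\le u<T}\partial_1\partial_2\Phi(r,u)\,\beta(X;r,u)\,dr\,du .$$
Substitute $\widehat\beta$ for $\beta$. ∎

## 3 Deconvolution

In Sections 3 and 4, $\mu=\mathcal N(0,s^2I_d)$ with $s>0$.

### 3.1 Splitting the sample

Let $\zeta$ be an independent standard Gaussian vector, and put $Y'=Y+s\zeta$ and $Y''=Y-s\zeta$. These are independent perturbations of $X$ with variance $2s^2$. We use $Y'$ to decide which points may interact, and $Y''$ to estimate. Since $X$ is separated, every Borel set $A$ satisfies
$$\sum_i\Pr(y_i'\in A)\le C\operatorname{vol}(A).\tag{1}$$
We write $\gamma$ for the density of $\mathcal N(0,2s^2I)$ in any dimension.

### 3.2 Unbiased estimation of a smoothed function

Gaussian smoothing at scale $\delta$ in $n$ variables moves some coordinate by about $\delta\sqrt{\log n}$. The following kernel avoids this logarithm. Write $M(\eta)=\max_l|\eta_l|$.

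**Proposition 3.1.** For every $n$ there is a random vector $\eta\in\mathbb R^n$, with all moments finite, that has the following properties with $C$ independent of $n$.

(a) $\mathbb E[M(\eta);\,M(\eta)>1]\le Cn^{-1/2}$.

(b) For $0<\delta\le1$, the density of $\delta\eta$ equals $\gamma*\widetilde\kappa_{n,\delta}$, where $\int\widetilde\kappa_{n,\delta}=1$ and $\int|\widetilde\kappa_{n,\delta}|\le e^{Cn/\delta^2}$.

*Proof.* We use the unitary Fourier transform. Fix a real even $\phi\in C_c^\infty(-1,1)$ with $\|\phi\|_2=1$, and put $\psi_0=\phi^{\otimes n}$. Consider the probability density proportional to $|\widehat\psi_0|^2$, or to any $|\partial_l\widehat\psi_0|^2$. Under it, the coordinates of the frequency $\omega$ are independent with bounded fourth moments. By Chebyshev's inequality, $|\omega|>R$ has probability at most $1/(4n)$ for a suitable $R=C\sqrt n$.

Take a smooth radial function $0\le\chi\le1$ that equals $1$ for $|\omega|\le R$, vanishes for $|\omega|\ge2R$, and satisfies $|\nabla\chi|\le2/R$. Define a real Schwartz function $\psi$ by $\widehat\psi=\chi\widehat\psi_0$. Plancherel's theorem gives
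$$\|\psi-\psi_0\|_2^2\le\frac1{4n},\qquad \int|z|^2(\psi-\psi_0)^2\,dz\le\frac8{R^2}+\frac1{2n}\sum_l\|\partial_l\widehat\psi_0\|_2^2\le C .$$
In particular $\|\psi\|_2\ge1/2$. Let $\eta$ have density $\psi^2/\|\psi\|_2^2$. Since $\psi_0=0$ outside $[-1,1]^n$, the Cauchy–Schwarz inequality gives (a).

The density $\kappa_\delta$ of $\delta\eta$ is entire, and Plancherel's theorem gives $\int|\kappa_\delta(y+iv)|\,dy\le e^{4R|v|/\delta}$. Put
$$\widetilde\kappa_{n,\delta}(y)=\mathbb E\,\kappa_\delta(y+i\sqrt2s\zeta),$$
where $\zeta$ is standard Gaussian in $\mathbb R^n$. This function is real, and its Fourier transform is $e^{s^2|\omega|^2}\widehat\kappa_\delta$. Hence $\gamma*\widetilde\kappa_{n,\delta}=\kappa_\delta$. The bound in (b) follows from $\mathbb Ee^{b|\zeta|}\le e^{b^2}\,\mathbb Ee^{|\zeta|^2/4}=2^{n/2}e^{b^2}$. ∎

Thus, for a bounded function $F$ of $n$ coordinates, $\int F(Y''+z)\widetilde\kappa_{n,\delta}(z)\,dz$ is an unbiased estimator of $\mathbb EF(X+\delta\eta)$.

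We can also smooth each point separately. Put
$$\mathcal T_\delta F(Z)=\int F(Z+U)\prod_{i=1}^m\widetilde\kappa_{d,\delta}(u_i)\,dU .$$
Then $\mathbb E\,\mathcal T_\delta F(Y'')=\mathbb EF\big((x_i+\delta\eta_i)_i\big)$, where the $\eta_i$ are independent copies of the $d$-dimensional vector. The function $\mathcal T_\delta F$ depends only on the points on which $F$ depends.

**Proposition 3.2.** Suppose that $F$ can be evaluated by reading at most $\Lambda$ points, each index being chosen according to the points already read. Then $|\mathcal T_\delta F|\le e^{C\Lambda/\delta^2}\sup|F|$.

*Proof.* Constants are fixed by $\mathcal T_\delta$. Once the first point read is fixed, $\Lambda-1$ readings suffice. Integrate over that point last, and use induction and Proposition 3.1(b). ∎

## 4 Upper bounds

Put $K=c_0\log m$, where $c_0>0$ is small.

### 4.1 Intermediate degrees

We build the configuration from dyadic blocks and estimate the correction made at each merger. Large blocks can only be deconvolved coarsely, but their corrections are insensitive enough to allow this.

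**Theorem 4.1.** If the noise is Gaussian and $1\le q\le d-2$, then $R_m\le C(\log m)^{-1/d}$.

*Proof.* Choose $J$ with $2^J\le K^{1/d}<2^{J+1}$, and shift the dyadic grid by a uniform vector in $[0,2^J)^d$. For $0\le j\le J$, let $\mathcal P_j$ group the indices according to the cube of side $2^j$ that contains $y_i'$. Let $\mathcal P_{-1}$ consist of singletons. For $S\in\mathcal P_j$, let $\Delta_S$ be the function of Proposition 2.1 for the partition of $S$ by $\mathcal P_{j-1}$. Since $q\ge1$,
$$\sum_{j=0}^J\sum_{S\in\mathcal P_j}\Delta_S(X_S)=\sum_{S\in\mathcal P_J}\beta(X_S).\tag{2}$$

Call two indices *close* if $|x_i-x_{i'}|\le2T+4\sqrt d$. There are at most $Cm$ close pairs, and each is split by $\mathcal P_j$ with probability at most $C2^{-j}$. In a separated configuration, each point lies in boundedly many simplices of radius at most $T$. By Proposition 2.1, the expected $L^1$ distance between (2) and $\beta(X)$ is at most $Cm2^{-J}$.

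Let $e_S$ count the close pairs in $S\in\mathcal P_j$ that are split by $\mathcal P_{j-1}$. Given $y_i'$, $y_{i'}'$ and the shift, the block of $i$ has expected size at most $C2^{jd}$ by (1). Jensen's inequality gives
$$\mathbb E\sum_{S\in\mathcal P_j}|S|^{1/2}e_S\le Cm\,2^{j(d/2-1)}.\tag{3}$$

Now condition on $Y'$ and the shift. Let $\Pi$ be a measurable nearest point map, for $\|\cdot\|_\infty$, onto the closed set of separated configurations indexed by $S$. If $|S|>K$, put $\widehat\Delta_S=0$. Otherwise put $\delta=(|S|/K)^{1/2}$ and
$$\widehat\Delta_S=\int\Delta_S\big(\Pi(Y''_S+z)\big)\,\widetilde\kappa_{d|S|,\delta}(z)\,dz .$$
Its mean is $\mathbb E\Delta_S(X')$, where $X'=\Pi(X_S+\delta\eta)$ satisfies $\|X'-X_S\|_\infty\le2\sqrt d\,\delta M(\eta)$.

We always have $n(X_S)+n(X')\le C|S|$. When $M(\eta)\le1$, we have the better bound $Ce_S$. Propositions 2.1 and 3.1(a) therefore bound the $L^1$ norm of the bias by
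$$C\delta\big(e_S+|S|^{1/2}\big)=CK^{-1/2}\big(|S|^{1/2}e_S+|S|\big).$$
The last expression also bounds the bias when $|S|>K$, because $|\Delta_S(X_S)|\le Ce_S$. By (3) and $d\ge3$, the expected sum of the biases is at most
$$CmK^{-1/2}\sum_{j\le J}2^{j(d/2-1)}\le CmK^{-1/d}.$$

At each level, the $\widehat\Delta_S$ are conditionally independent and bounded by $CKe^{CK}$. For every $r$, the estimator $\widehat\beta=\sum_{j,S}\widehat\Delta_S$ thus has conditional standard deviation at most $C(J+1)Ke^{CK}\sqrt m$. This is $O(m^{3/4})$ for small $c_0$. Apply Proposition 2.2. ∎

### 4.2 Components and cavities

Let $q\in\{0,d-1\}$. We define an open set $U$ and its *counted* components as follows.

- If $q=0$, then $U=\{f_Z<r+h\}$, and every component is counted.
- If $q=d-1$, then $U=\{f_Z>r\}$, and a component is counted if it is bounded and meets $\{f_Z>r+h\}$.

For almost every $r$, the number of counted components is $\beta(Z)$. In the second case this is Alexander duality. We shall explore components one at a time, which is cheaper than reading whole blocks.

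We measure components by $\lambda(dz)=(1+f_{Y'}(z))^{-d-1}dz$. This measure has density at most $1$ and total mass at most $Cm$. For $1\le a\le\infty$, put
$$N_a(Z)=\sum_{G\text{ counted}}\big(1-\lambda(G)/a\big)_+ ,$$
so that $N_\infty=\beta$. Let $I_{t,z}(Z)$ be the indicator that $z$ lies in a counted component $G$ with $\lambda(G)\le t$. Integrating over each component gives
$$N_{a'}-N_a=\int_a^{a'}\!\!\int I_{t,z}\,\lambda(dz)\,\frac{dt}{t^2}\qquad(a\le a').\tag{4}$$
Moreover,
$$\|I_{t,z}(Z)-I_{t,z}(Z')\|_1\le2\|Z-Z'\|_\infty.\tag{5}$$
To see this, consider two conditions. The first says that $z\in U$ and, if $q=d-1$, that its component meets $\{f_Z>r+h\}$. The second says that $z$ lies in a component that is unbounded or has measure greater than $t$. We have $I_{t,z}=1$ exactly when the first holds and the second fails. Each condition is monotone in $r$, and its threshold moves by at most $\sup|f_Z-f_{Z'}|\le\|Z-Z'\|_\infty$.

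For $\varrho\ge1$, call an index $i$ *$\varrho$-good* if $B(y_i';1)$ contains at most $\varrho$ points of $Y'$. Given $y_i'$, this count is a sum of independent indicators with bounded mean, by (1). Hence
$$\Pr(i\text{ is not }\varrho\text{-good})\le C_N\varrho^{-N}\quad\text{for every }N.\tag{6}$$

A configuration $Z$ is *$\varrho$-tame* if all its indices are $\varrho$-good and $|z_i-y_i'|\le\varrho$. A unit ball contains at most $C\varrho$ points $y_i'$ with good index, and so at most $C\varrho^{d+1}$ points of a tame configuration.

A *cell* is a closed unit cube of the integer grid. It is *active* if it is within distance $T+\varrho$ of some $y'_i$ with good index. On the other cells, $f_Z>T$ for every tame $Z$. We write $\Theta$ for quantities of the form $C\varrho^c$, with $c$ depending only on $d$.

**Proposition 4.2.** Let $Z$ be $\varrho$-tame and let $G$ be a bounded component of $U$. Both the diameter of $G$ and the number of active cells it meets are at most $\Theta(1+\lambda(G))$.

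*Proof.* We may assume that $\operatorname{diam}G>2$. For $z\in G$, take a path in $G\cap B(z;1)$ from $z$ to $\partial B(z;1)$. We claim that $G\cap B(z;3)$ contains a ball of radius $1/\Theta$.

If $q=0$, the path is covered by at most $\Theta$ of the balls forming $U$. Their radius is therefore at least $1/\Theta$, and the claim follows.

Let $q=d-1$. The claim is clear if $f_Z(z)\ge T+1$. Otherwise $f_Z\le T+3$ on $B(z;2)$, and only $\Theta$ points of $Z$ can be nearest to a point of this ball. Their affinely independent subsets have $n\le\Theta$ circumcenters. Put $\varepsilon=1/(5n)$. The distance to $z$ takes every value in $[0,1]$ along the path. Some point $z'$ of the path is therefore at distance at least $2\varepsilon$ from all the circumcenters.

For $v\in B(z';\varepsilon)$, let $o$ be the projection of $v$ onto the convex hull of its nearest points in $Z$. Then $o$ is one of the circumcenters, and $\langle v-z_i,v-o\rangle\ge|v-o|^2$ for every nearest $z_i$. Hence $f_Z$ increases in the direction $v-o$ with slope at least $2\theta:=\varepsilon/(T+3)$.

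Maximize $f_Z(v)-\theta|v-z'|$ over $\overline G\cap B(z';\varepsilon)$. The maximum exceeds $r$, so a maximizer $v$ lies in $G$. The slope bound forces $|v-z'|=\varepsilon$. Thus $f_Z(v)>r+\theta\varepsilon$ and $B(v;\theta\varepsilon)\subset G$, which proves the claim.

Apply the claim at one point of $G$ in each active cell that $G$ meets. The resulting balls have bounded overlap, and each has $\lambda$-measure at least $1/\Theta$. This bounds the number of cells. Finally, every hyperplane that meets $G$ contains points of $G$ arbitrarily near $\partial G$, where $f_Z<T$. These points lie in active cells, so the number of cells bounds the width of $G$ in each coordinate. ∎

Whether a bounded set $G$ is a counted component depends only on the points within distance $T$ of $\overline G$. For tame configurations and $t\le a$, Proposition 4.2 therefore gives two locality properties.

- **(L1)** The value of $I_{t,z}$ is unaffected by deleting the indices $l$ with $|y_l'-z|>\Theta a$.
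- **(L2)** The change in $N_a$ caused by inserting or moving the $i$-th point is unaffected by deleting the indices $l$ with $|y_l'-y_i'|>\Theta a$.

Let $\pi_\varrho Z$ be obtained from $Z$ by deleting the indices that are not $\varrho$-good and projecting each remaining $z_i$ onto $B(y_i';\varrho)$. This map is $1$-Lipschitz and has $\varrho$-tame values.

**Proposition 4.3.** Fix $Y'$ and $r$. There is $c_1=c_1(d)$ such that $N_a(\pi_\varrho Z)$ is a sum, over the active cells, of terms with the following properties. Each term is bounded by $\Theta$, depends only on indices $i$ with $y_i'$ within $\Theta a$ of the cell, and can be evaluated by reading at most $C\varrho^{c_1}a$ points.

*Proof.* Assign each counted component to the first active cell that it meets, in lexicographic order. The range of dependence follows from Proposition 4.2.

The complement of the zero sets of $n$ polynomials of degree at most two in $\mathbb R^d$ has at most $Cn^d$ components [Wa68]. Hence the intersection of $U$ with the interior of a cell has at most $\Theta$ components. This bounds each term.

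To *read a cell* is to read the at most $\Theta$ good indices $i$ with $y_i'$ within $T+\varrho$ of it. This determines $\min(f_{\pi_\varrho Z},T)$ on the cell. Call a cell *known* if it is inactive or has been read.

To evaluate a term, read its cell and choose a point $z$ in each of the components just mentioned. Let $G'$ be the component of $z$ in the part of $U$ covered by known cells. While $G'$ meets an unknown cell, read that cell and update $G'$. If this stops, then $G'$ is open and closed in $U$, so it is the whole component $G$ of $z$, and its contribution is known. Every cell read is active and meets $G$. If more than $\Theta a$ cells are needed, then $G$ contributes zero by Proposition 4.2, and we abandon it. ∎

Now put
$$L=c_1+4,\qquad \varrho_j=2^j,\qquad a_j=\varrho_j^L,\qquad \Lambda_j=\varrho_j^{c_1}a_j .$$
Abbreviate $\pi_{\varrho_j}$ to $\pi_j$, and let $\pi_{-1}Z$ be empty. Define $F_j=N_{a_j}\circ\pi_j$, $F_{-1}=0$ and $\Gamma_j=F_j-F_{j-1}$.

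**Proposition 4.4.** Let $\eta=(\eta_i)$ be the independent displacements of Section 3.2, taken independent of $Y'$. For $0<\delta\le1$,
$$\mathbb E\|\Gamma_j(X+\delta\eta)-\Gamma_j(X)\|_1\le Cm\delta\varrho_j/a_j .$$

*Proof.* Write $\varrho=\varrho_j$ and $a=a_j$. Since all moments of $\eta_i$ are finite, the maximum of $\varrho^{O(1)}$ of the $|\eta_i|$ has $L^2$ norm at most $C\varrho$. Decompose
$$\Gamma_j(Z)=\big[N_a(\pi_jZ)-N_a(\pi_{j-1}Z)\big]+\big(N_a-N_{a_{j-1}}\big)(\pi_{j-1}Z),$$
where the second term is absent for $j=0$. By (4), (5) and (L1), the second term contributes at most $C\lambda(\mathbb R^d)\delta\varrho/a_{j-1}$, which is of the required size.

For the first term, pass from $\pi_{j-1}Z$ to $\pi_jZ$ one index at a time. All intermediate configurations are $\varrho$-tame. By (L2), the $i$-th increment $H_i(Z)$ is a difference of two values of $N_a$ on configurations with $\varrho^{O(1)}$ indices. These indices are determined by $Y'$.

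On such configurations, $N_a$ is Lipschitz into $L^1$ with constant $C\varrho^{O(1)}$. For $\beta$, this is Proposition 2.1 with the partition into singletons. For $\beta-N_a$, it follows from (4) and (5), because all bounded components lie in a fixed ball of radius $C\varrho^{O(1)}$.

For $j\ge1$, the increment $H_i$ vanishes at both $X$ and $X+\delta\eta$ if $i$ is $\varrho_{j-1}$-good and $|x_i-y_i'|+|\eta_i|\le\varrho_{j-1}$. By (6) and the moment bounds, this fails with probability $O(\varrho^{-N})$ for every $N$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\|H_i(X+\delta\eta)-H_i(X)\|_1\le C\delta/a .$$
For $j=0$, the Lipschitz bound alone gives this inequality. Sum over $i$. ∎

These estimates combine into a rate that does not depend on the dimension.

**Theorem 4.5.** If the noise is Gaussian and $q\in\{0,d-1\}$, then $R_m\le C(\log m)^{-1/2}$.

*Proof.* Let $J$ be maximal with $\Lambda_J\le K$. Then $a_J\ge\Lambda_J^{1/2}\ge c\sqrt K$. Put $\delta_j=(\Lambda_j/K)^{1/2}$ and
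$$\widehat\beta=\sum_{j=0}^J\mathcal T_{\delta_j}\Gamma_j(Y'').$$

We first compare $\sum_j\Gamma_j(X)=F_J(X)$ with $\beta(X)$. Let $S$ be the set of indices of $X$ that $\pi_J$ deletes or moves. By Proposition 2.1, both $\beta(X)$ and $\beta(\pi_JX)$ are within $C\varrho_J^{O(1)}|S|$ of $\beta(X_{S^c})$. We have $\mathbb E|S|\le C_Nm\varrho_J^{-N}$ for every $N$. Together with (4), this gives
$$\mathbb E\|\beta(X)-F_J(X)\|_1\le Cm/a_J\le CmK^{-1/2}.$$

By Proposition 4.4, smoothing adds an expected error of at most
$$Cm\sum_j\delta_j\varrho_j/a_j=CmK^{-1/2}\sum_j\varrho_j^{-1}\le CmK^{-1/2}.$$

Finally, condition on $Y'$. By Propositions 3.2 and 4.3, $\widehat\beta(r)$ is a sum of $mK^{O(1)}$ terms, each bounded by $K^{O(1)}e^{CK}$. Each term shares an index with only $K^{O(1)}$ others. The standard deviation is therefore $O(m^{3/4})$ for small $c_0$. Apply Proposition 2.2. ∎

## 5 Lower bounds

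### 5.1 Review of the method of two priors

We use the following standard argument; see [LNS99, CL11].

**Proposition 5.1.** Consider two priors on $\mathcal X_m$ under which the laws of $Y$ are at total variation distance at most $1/2$. Let $f\in\mathcal H_k$ be a unit vector and let $g>0$. Suppose that $\langle f,V(X)\rangle\le t$ with probability at least $0.9$ under one prior, and $\langle f,V(X)\rangle\ge t+g$ with probability at least $0.9$ under the other. Then $R_m\ge g/(20m)$.

*Proof.* The test comparing $\langle f,\widehat V\rangle$ with $t+g/2$ errs with probability at least $1/4$ under one of the priors. Under that prior, the estimation error is at least $g/2$ with probability at least $0.15$. ∎

### 5.2 Perturbations with the same moments

The experiment in [Ku18, Section 6.2] compares two perturbations with equal mean and covariance. Following [CL11], we match higher moments as well.

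**Theorem 5.2.** If the noise is Gaussian, then $R_m\ge c(\log m)^{-1/2}$ for every $q$ and every field.

*Proof.* Let $n=\max(q,1)+1\le d$. Embed the regular simplex with vertices $e_0,\dots,e_n\in\mathbb R^{n+1}$ isometrically in $\mathbb R^d$. Let $Z(u)$ be its vertex set with $e_0$ replaced by $e_0+u(e_2-e_1)$. This configuration is separated for every $u\in\mathbb R$. For small $u$, the enclosing radii of all faces are circumradii, and are smooth in $u$.

If $q\ge1$, the diagram has one pair. Its death time is even in $u$, and its birth time is the largest radius of a facet. The radius $\rho$ of the facet opposite $e_1$ satisfies $\rho\rho'=-(q+1)^{-2}$ at $u=0$. By symmetry, the facet opposite $e_2$ has the opposite derivative, and the other facets have derivative zero. So the birth time is $t_1+c|u|+O(u^2)$.

If $q=0$, the death times below $T$ are the two smallest half-lengths of sides. One is constant, and the other is $t_2-c|u|+O(u^2)$.

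In both cases,
$$V(Z(u))=V(Z(0))+|u|\,v+O(u^2),\tag{7}$$
where $v$ is a nonzero multiple of a partial derivative of $\Phi$. We have $v\ne0$, because $w>0$ and the partial derivatives of $k(\cdot,t)$ are nonzero and orthogonal to $k(\cdot,t)$. Since $V(Z(u))$ is bounded, (7) holds on all of $\mathbb R$.

Choose a real Schwartz function $\varphi\ne0$ whose Fourier transform is even, nonnegative and supported in $\{1\le|\omega|\le2\}$. All moments of $\varphi$ vanish. On the other hand, the identity $|u|=\pi^{-1}\int(1-\cos\omega u)\,\omega^{-2}d\omega$ shows that $\int|u|\varphi(u)\,du\ne0$. Normalize $\varphi$ so that its positive and negative parts $\varphi_\pm$ are probability densities.

Take $\lfloor m/(n+1)\rfloor$ copies $Z(\varepsilon u_i)$, where the $u_i$ are independent with density $\varphi_+$ under one prior and $\varphi_-$ under the other. Translate the copies far apart in a direction orthogonal to $e_2-e_1$, so that they never interact before time $T$. Add isolated points to reach $m$ points.

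In each copy, only one observed coordinate depends on $u_i$. The difference of its two densities has Fourier transform $\widehat\varphi(\varepsilon\omega)e^{-s^2\omega^2/4}$. The inequality $\int|g|\le C(\|\widehat g\|_2+\|\widehat g\,'\|_2)$ bounds the $L^1$ norm of this difference by $Ce^{-c/\varepsilon^2}$. For $\varepsilon=c'(\log m)^{-1/2}$ with $c'$ small, the total variation distance between the two laws of $Y$ thus tends to zero.

By (7), the two means of $\langle v,V(X)\rangle$ differ by at least $cm\varepsilon$, while the variances are $O(m)$. Chebyshev's inequality and Proposition 5.1 finish the proof. ∎

### 5.3 Hiding a rank in a perturbed configuration

From now on, $1\le q\le d-2$ and $\mathbf k$ has characteristic $p>0$. We call the elements of $\{1,\dots,\ell\}^d$ *sites*. A matrix over $\mathbb F_p$ is *$b$-local* if each site carries $b$ rows and $b$ columns, and nonzero entries occur only between sites at $\ell^\infty$ distance at most $1$. A *selection* $\mathcal S$ is a set of columns, and $\operatorname{rk}\mathcal S$ is their rank.

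**Proposition 5.3.** There are an integer $b$, a finite field $\mathbb F$, and an increasing geometric sequence of integers $\ell$ with the following property. For each such $\ell$, there are a $b$-local matrix, selections $\mathcal S(\alpha)$ indexed by arrays $\alpha$ with one symbol of $\mathbb F$ per site, and two laws for $\alpha$, such that:

(a) the columns selected at a site depend only on the symbol at that site;

(b) $\operatorname{rk}\mathcal S(\alpha)$ is constant under each law, and the two values differ by at least $c\ell^{d-1}$;

(c) after each symbol is erased independently with probability $1/2$, the two laws are at total variation distance at most $e^{-c\ell^d}$.

*Proof.* *The code.* For every prime power $Q$ and every $i\ge1$, there is a function field over $\mathbb F_{Q^2}$ with genus at most $Q^i$ and at least $(Q-1)Q^i$ rational places [GS96]. Take a power $Q\ge11$ of $p$, and put $\mathbb F=\mathbb F_{Q^2}$ and $\ell=8Q^i$, with $i$ large.

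Fix a rational place $P$, and evaluate the Riemann–Roch space of $2Q^iP$ at $\ell$ other rational places. This gives a code $\mathcal C_0\subset\mathbb F^\ell$ of dimension at least $\ell/8$. The span of the coordinatewise products of two codewords comes from the space of $4Q^iP$, so it has minimum weight at least $\ell/2$.

Let $\mathcal C=\mathcal C_0^{\otimes(d-1)}$, and let $\mathcal C^2$ be the span of the products of two of its words. Then $\dim\mathcal C\ge(\ell/8)^{d-1}$, and $\mathcal C^2$ has minimum weight at least $(\ell/2)^{d-1}$.

*The linear system.* Write a site as $(v,t)$, with $v\in\{1,\dots,\ell\}^{d-1}$ and height $t$. Put unknowns $g,g_1,\dots,g_{d-1}\in\mathbb F$ at every site, and impose the following equations.

1. The unknowns at $(v,t)$ and $(v,t+1)$ agree.
2. On each line in direction $l\le d-1$, we have $g\in\mathcal C_0$ and $g_l\in\mathcal C_0^\perp$. Each membership consists of at most $\ell$ equations, and we impose the $t$-th equation only at height $t$.
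3. For each $v$, we have $\sum_t\alpha(v,t)g(v,t)=\sum_l g_l(v,1)$.

The first two groups say that $g\in\mathcal C$ and let $\sum_lg_l$ range over $\mathcal C^\perp$. Put $\bar\alpha(v)=\sum_t\alpha(v,t)$. The dimension of the solution space is a constant plus
$$\dim\{g\in\mathcal C:\bar\alpha g\in\mathcal C^\perp\}.\tag{8}$$

Each equation in the last two groups is a sum along a line, and each site lies on boundedly many such sums. Introducing the partial sums as new unknowns makes the system local without changing its nullity. The symbol $\alpha(v,t)$ occurs only in the column of $g(v,t)$.

Write the system over $\mathbb F_p$. At each site, list all $|\mathbb F|$ versions of its columns, and pad with zero rows and columns. Let $\mathcal S(\alpha)$ select the versions prescribed by $\alpha$. This gives a $b$-local matrix satisfying (a), and the number of selected columns does not depend on $\alpha$.

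*The two laws.* Let $\mathcal E=(\mathcal C^2)^\perp$. Let $y$ be the indicator of a set $I$ of coordinates for which the restriction $\mathcal C\to\mathbb F^I$ is bijective. Take $\alpha$ uniform subject to $\bar\alpha\in\mathcal E$ for the first law, and subject to $\bar\alpha\in y+\mathcal E$ for the second. The form $(g,g')\mapsto\sum_v\bar\alpha(v)g(v)g'(v)$ on $\mathcal C$ is zero in the first case and nondegenerate in the second. So (8) equals $\dim\mathcal C$ or $0$, respectively, which proves (b).

Fix the erasure pattern, and let $W$ be the set of $v$ above which nothing is erased. Given $\bar\alpha$, the vertical lines are independent, and the surviving symbols on a line with an erasure are uniform. Hence the law of what survives depends only on the law of $\bar\alpha|_W$.

If $|W|<(\ell/2)^{d-1}$, no nonzero word of $\mathcal E^\perp$ is supported in $W$, so $\bar\alpha|_W$ is uniform under both laws. The opposite inequality has probability at most
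$$2^{\ell^{d-1}}\,2^{-\ell(\ell/2)^{d-1}}\le e^{-c\ell^d}.$$
This proves (c). ∎

Next we realize the matrix by linking numbers. This is the step that needs an intermediate degree.

**Proposition 5.4.** For every $b$ there are $n_0$ and $r<r'$ with the following property when $T>r'$. For every $\varepsilon>0$ and every $b$-local matrix, there are separated configurations $X(\mathcal S)$, with a common index set of size at most $n_0\ell^d$, such that:

(a) $\beta(X(\mathcal S);r,r')=\operatorname{rk}\mathcal S$ for every selection $\mathcal S$;

(b) each column controls its own group of at most $n_0$ points. The group has two positions, at distance at most $\varepsilon$, according to whether the column is selected. All other points are fixed;

(c) all coordinates lie in $N_\varepsilon^{-1}\mathbb Z$, for an integer $N_\varepsilon$ independent of $\ell$ and of the matrix.

*Proof.* *The link.* We make all choices $\mathbb Z^d$-periodically. For each row $i$, place a round $(d-q-1)$-sphere $\Sigma_i$ near its site, these spheres lying in disjoint balls. Let $\Sigma$ be their union. Let $\mu_i$ be a meridian of $\Sigma_i$, that is, the oriented boundary of a small normal $(q+1)$-disc.

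For each column $j$, choose a small base $q$-sphere that bounds a disc away from $\Sigma$. Choose also $p-1$ parallel meridians of each $\Sigma_i$ at the same or a neighbouring site. Take all these spheres disjoint, and join the base sphere to each of its meridians by an arc. All the spheres have codimension at least two, and $d\ge3$. By general position in $\mathbb R^d/\mathbb Z^d$, the arcs can be taken disjoint, meeting the spheres only at their endpoints.

Lift the matrix entries to $M_{ij}\in\{0,\dots,p-1\}$. Let $A_j$ be the oriented connected sum, along thin tubes around the arcs, of the base sphere with $M_{ij}$ meridians of each $\Sigma_i$. The tubes can respect orientations because the space of $q$-frames in $\mathbb R^{d-1}$ is connected. The $A_j$ are disjoint smooth $q$-spheres, and
$$[A_j]=\sum_iM_{ij}[\mu_i]\quad\text{in }H_q(\mathbb R^d\setminus\Sigma).\tag{9}$$
Only finitely many shapes occur up to integer translation. So there is a uniform $r'>0$ such that the $A_j$, the $\mu_i$, and chains of bounded diameter realizing (9) stay farther than $4r'$ from $\Sigma$.

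*The fixed points.* Choose an integer $N\ge\sqrt d/r'$. Let $X_0$ consist of the points of the grid $N^{-1}\mathbb Z^d$ that are farther than $2r'$ from $\Sigma$ and within a sufficiently large constant distance of $[0,\ell]^d$. Then $B(X_0;r')$ misses $\Sigma$ and contains the $r'$-neighbourhoods of the $A_j$, the $\mu_i$ and the chains.

Choose $r<\min(r'/4,1/(2N))$ so small that the sets $W_j=B(A_j;4r)$ are disjoint tubular neighbourhoods, and that each $A_j$ has a point $o_j$ farther than $3r$ from the grid.

*The moving points.* Let $O_j$ be the open $r$-neighbourhood of $A_j$ with the grid removed. For a finite set $X_j\subset O_j$, let $A_j'\subset W_j$ be the union of $B(X_j;r)$ with the grid balls of radius $r$ that meet it. Call $X_j$ *on* if the map $H_q(A_j')\to H_q(W_j)\cong\mathbf k$ is nonzero, and *off* otherwise.

A sufficiently dense set is on, since then $A_j\subset A_j'$. A set of the same cardinality within distance $r$ of $o_j$ is off, since then $A_j'$ is star-shaped. The open set $O_j$ is connected, so these two sets are joined by a path of configurations of distinct points in $O_j$. Fix one such path for each of the finitely many shapes. Rescale everything by an integer, so that all distances between points, including grid points, are at least $2$ along these paths. This fixes $n_0$, $r$ and $r'$.

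Given $\varepsilon$, approximate each path by a finite sequence of rational separated configurations, with steps at most $\varepsilon$, that starts on and ends off. Two consecutive terms have different status. Use the one that is on when $j\in\mathcal S$, and the other when $j\notin\mathcal S$. Put $X=X_0\cup\bigcup_jX_j$. Then (b) and (c) hold.

*The rank.* The set $B(X;r)$ is the disjoint union of the $A_j'$ and of isolated balls, and $W_j\subset B(X;r')$. The image of $H_q(B(X;r))$ in $H_q(B(X;r'))$ is therefore spanned by the classes $[A_j]$ with $j\in\mathcal S$. The relations (9) hold in $B(X;r')$. This set misses $\Sigma$, so linking numbers with the $\Sigma_i$ show that the $[\mu_i]$ are independent in it. This proves (a). ∎

We can now show that the rate of Theorem 4.1 is optimal.

**Theorem 5.5.** Let $1\le q\le d-2$, and let $\mathbf k$ have characteristic $p>0$. There is $T_0=T_0(d,q,p)$ such that, for $T\ge T_0$ and every noise law $\mu$ with a Lebesgue density,
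$$R_m\ge c(\log m)^{-1/d}.$$

*Proof.* Apply Proposition 5.4 to the matrix of Proposition 5.3, and take $T_0>r'$. The points controlled by one site have at most $|\mathbb F|$ possible positions, all within $\varepsilon$ of each other. Translation is continuous in $L^1$. We can therefore fix $\varepsilon$ so small that the corresponding laws of the perturbed points have a common part of mass $1/2$.

The perturbed configuration can then be simulated from the partially erased array. Use the common part at an erased site, and the remainder of the appropriate law at the other sites. By Proposition 5.3(c), the two laws of the perturbed configuration are at total variation distance at most $e^{-c\ell^d}$.

Choose the first admissible $\ell$ with $me^{-c\ell^d}\le1/2$, so that $\ell\asymp(\log m)^{1/d}$. Take $\lfloor m/(n_0\ell^d)\rfloor$ independent copies, translated far apart by integer vectors, and add isolated integer points. This gives two priors on $\mathcal X_m$ under which the laws of $Y$ are at distance at most $1/2$. Under each prior $\beta(X;r,r')$ is constant, and the two values differ by at least $cm/\ell$.

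By Proposition 5.4(c), all pairs in these diagrams belong to a finite set that does not depend on $m$. The vectors $\Phi(t)$ over this set are linearly independent, since the Gaussian kernel is strictly positive definite and $w>0$. Hence one fixed $f\in\mathcal H_k$ satisfies $\langle f,V(X)\rangle=\beta(X;r,r')$ for all these configurations. Apply Proposition 5.1 to $f/\|f\|$. ∎

## 6 Conclusion

A single Gaussian perturbation of a large separated configuration determines its PWK vector per point asymptotically, even when the noise exceeds the spacing of the points. For coefficients of positive characteristic and $T\ge T_0$, we have shown that
$$R_m\asymp\begin{cases}(\log m)^{-1/2},& q\in\{0,d-1\},\\[2pt] (\log m)^{-1/d},&1\le q\le d-2.\end{cases}$$
The first line holds for every field and every $T\ge1$. Its obstruction is the nonsmoothness of birth and death times. The obstruction in the second line is linking, which can hide a rank of the order of the surface of a block throughout the volume of that block.

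In characteristic zero and intermediate degree, our results only place $R_m$ between the two rates. The estimators need a known variance, and their constants are too large for practical use.
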